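# Sharp Asymptotics for the Clustering Coefficient of High-Dimensional Geometric Inhomogeneous Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustering of a network limits the dimension of any latent geometry behind it. Friedrich, Göbel, Katzmann and Schiller made this precise for geometric inhomogeneous random graphs (GIRGs) on the $d$-dimensional torus: under every $L_p$-norm, the clustering coefficient is $\exp(-\Omega(d))+o(1)$ as long as $d=o(\log n)$.

We determine the base $\rho$ of this exponential decay for every $p\in[1,\infty]$ and every power-law exponent $\beta>2$, and we remove the additive error. We also find the polynomial correction and the leading constant, so that the clustering coefficient is $(1+o(1))\,C\,d^{\kappa}\rho^d$ asymptotically almost surely. For finite $p$, this last refinement is proved for $d=o(\log n/\log\log\log n)$. All $L_p$-norms have a phase transition at $\beta=7/3$, above which $\rho$ no longer depends on $\beta$.

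We then lift the restriction on the dimension. For $d=\Omega(\log n)$, the expected clustering coefficient decays polynomially in $n$, and we identify the exponent. In particular, clustering vanishes whenever $d\to\infty$.

## 1. Introduction

Many methods for analysing a network place its vertices in a latent geometric space, and they have to be told the dimension of that space. Almagro et al. (2022) inferred this dimension from the frequencies of short cycles and found it to be small for most real networks. Friedrich, Göbel, Katzmann and Schiller (2023a) proposed an explanation. In a standard geometric model with power-law degrees, clustering disappears exponentially fast as the dimension grows, so a strongly clustered network cannot have many dimensions. Their theorem leaves the rate of decay open, and it does not cover dimensions of order $\log n$ or more. This article addresses both points.

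**Geometric inhomogeneous random graphs.** The model is due to Bringmann et al. (2019), and we use the version of Friedrich et al. (2023a). Fix $p\in[1,\infty]$, $\beta>2$ and $\lambda,w_0>0$. Each of $n$ vertices independently receives a weight $w_v$ with $\Pr[w_v>x]=(x/w_0)^{1-\beta}$ for $x\ge w_0$, and an independent uniform position on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. The distance of two points is the $L_p$-norm of the vector of their coordinatewise circular distances. Let $B(q)$ be the ball around the origin that has measure $q$. Vertices $u,v$ are adjacent in $G$ if the difference of their positions lies in $B(\min\{1,\lambda w_uw_v/n\})$. Replacing $\lambda$ by $\lambda w_0^2$, we assume $w_0=1$.

**The clustering coefficient.** For a vertex $v$ of degree at least two, let $\mathrm{CC}_G(v)$ be the fraction of pairs of neighbours of $v$ that are adjacent. For other vertices, put $\mathrm{CC}_G(v)=0$. The clustering coefficient is $\mathrm{CC}(G)=\frac1n\sum_v\mathrm{CC}_G(v)$.

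In fixed dimension, $\mathrm{CC}(G)$ stays bounded away from zero (Bringmann et al., 2019; Keusch, 2018). Fountoulakis et al. (2021) computed its limit for hyperbolic random graphs, which correspond to $d=1$. For equal weights and $p=2$, Dall and Christensen (2002) showed that two neighbours of a vertex are adjacent with probability asymptotic to $3\sqrt{2/(\pi d)}\,(3/4)^{(d+1)/2}$.

For power-law weights and growing $d$, the best bounds we know of are those of Friedrich et al. (2023a), which assume $d=o(\log n)$. Their Theorem 1 gives $\mathrm{CC}(G)=\exp(-\Omega(d))+o(1)$ for each $p$. For $p=\infty$ and $\beta\ne3$, their Theorem 3 gives
$$\Omega\big(\max\{4^{-(\beta-2)d},(3/4)^d\}\big)\le \mathrm{CC}(G)\le O\big((3/4)^{\min\{1,\beta-2\}d}\big)+o(1).$$
So the base was known only for $p=\infty$ and $\beta>3$. In higher dimensions, clique counts were studied by Friedrich et al. (2023b). The detection of toroidal geometry with equal weights was studied by Bangachev and Bresler (2024) and Baguley et al. (2025).

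### 1.1. Sharp asymptotics for the clustering coefficient

Put $\alpha=\beta-2$ and $\gamma=\min\{\alpha,1/3\}$. For $p<\infty$, let $\xi,\xi'$ be independent with density proportional to $e^{-|x|^p}$. Define
$$\rho=\rho_p=\begin{cases}\displaystyle\max_{\theta>0}\left(\frac{\theta^{2\gamma}}{(1-\gamma)^{2-2\gamma}(2\gamma)^{2\gamma}}\right)^{1/p}\mathbb E\,e^{-\theta|\xi+\xi'|^p}&\text{if }p<\infty,\\[3mm]\displaystyle\frac{(1-2\gamma)^{1-2\gamma}}{4^{\gamma}(1-\gamma)^{2-2\gamma}}&\text{if }p=\infty.\end{cases}\tag{1}$$
We shall see that $\rho_p\le\rho_2=\sqrt{\rho_\infty}<1$. The exponent $\kappa$ is given by the following table.

| $\kappa$ | $\beta\le7/3$ | $\beta>7/3$ |
|---|---|---|
| $p<\infty$ | $1/2$ | $-1/2$ |
| $p=\infty$ | $1$ | $0$ |

Finally, let $\varepsilon=\exp(-n^{1/(2d)})$ if $p<\infty$, and $\varepsilon=0$ if $p=\infty$.

**Theorem 1.** *There is a constant $C=C(p,\beta,\lambda)>0$, given in (5), with the following property. If $d\to\infty$ and $d=o(\log n)$, then asymptotically almost surely*
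$$\mathrm{CC}(G)=(1+o(1))\,\mathbb E[\mathrm{CC}(G)]=(1+o(1))\,C\,d^{\kappa}\,(\rho+O(\varepsilon))^d .$$
*In particular, $\mathrm{CC}(G)=(\rho+o(1))^d$. If moreover $p=\infty$ or $d=o(\log n/\log\log\log n)$, then*
$$\mathrm{CC}(G)=(1+o(1))\,C\,d^{\kappa}\rho^d .$$

For $\beta\ge7/3$, the maximum in (1) is attained at $\theta=1$, which gives
$$\rho_p=(3/2)^{2/p}\,\mathbb E\,e^{-|\xi+\xi'|^p},\qquad \rho_1=\frac{27}{32},\qquad\rho_2=\frac{\sqrt3}{2},\qquad\rho_\infty=\frac34 .$$
Thus nothing changes at $\beta=3$. For $\beta<7/3$, the base is strictly larger. For example, if $p=\infty$ and $\beta=2.2$, the earlier bounds place it between $0.757$ and $0.945$, and its value is about $0.797$.

The value $7/3$ has appeared before, as the point below which the total number of triangles in fixed dimension is dominated by vertices of weight about $\sqrt n$ (Michielan and Stegehuis, 2022; Michielan et al., 2022). In our setting, the dominant triangles for $\beta<7/3$ consist of one vertex of constant weight and two of weight $e^{\Theta(d)}$.

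**Proof idea.** Suppose that the three edges of a potential triangle have probabilities proportional to $e^{dt_1},e^{dt_2},e^{dt_3}$. Up to lower-order factors, the triangle then has probability proportional to $e^{dF(t)}$ for some function $F$. By symmetry and scaling, each partial derivative of $F$ at the origin is $2/3$. Hence giving a neighbour a moderate weight $w$ raises the chance of closing a triangle by a factor $w^{1/3}$. The weight of a neighbour has tail exponent $\beta-2$, and this suggests the threshold $\beta-2=1/3$.

To turn this local computation into a global one, we prove that $F$ is concave. We derive this from the logarithmic Brunn–Minkowski inequality in the plane. A local limit theorem then supplies the polynomial factor and the constant. For finite $p$, a ball of measure $1/n$ has radius of order $d^{1/p}n^{-1/d}$, so it need not fit into the torus even if $d=o(\log n)$. We therefore work on the torus throughout, which is the source of the term $\varepsilon$.

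### 1.2. Logarithmic and higher dimensions

Once $d$ is of order $\log n$, the shape of the torus enters the exponent.

**Theorem 2.** *If $d/\log n\to\delta\in(0,\infty]$, then*
$$\mathbb E[\mathrm{CC}(G)]=n^{-\varphi+o(1)},$$
*where $\varphi=\varphi(p,\beta,\delta)$ is the minimum in (11). We have $0<\varphi\le\min\{\beta-2,1\}$, with equality on the right if $\delta=\infty$. If $\varphi<\min\{\frac12,\frac{\beta-2}{\beta-1}\}$, then also $\mathrm{CC}(G)=(1+o(1))\mathbb E[\mathrm{CC}(G)]$ asymptotically almost surely.*

Together, the two theorems cover all dimensions.

**Corollary 3.** *There are constants $c_1,c_2,n_0>0$, depending only on $p,\beta,\lambda$, such that for all $n,d\ge n_0$,*
$$e^{-c_1\min\{d,\log n\}}\le\mathbb E[\mathrm{CC}(G)]\le e^{-c_2\min\{d,\log n\}}.$$
*In particular, $\mathrm{CC}(G)\to0$ in probability whenever $d\to\infty$.*

So non-vanishing clustering forces bounded dimension, with no prior assumption on $d$. The corollary also gives $\varphi\le c_1\delta$, so the last statement of Theorem 2 applies to all small $\delta$.

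### 1.3. Recovering the dimensionality

The dimension test of Friedrich et al. (2023a, Theorem 5) is designed for the $L_\infty$-norm and takes the vertex weights as input. Theorem 1 gives an estimator for every $L_p$-norm that uses no weights. In exchange, it needs the parameters $p,\beta,\lambda$.

**Corollary 4.** *Let $\hat d$ be a positive integer $k$ that minimises $|\log\mathrm{CC}(G)-\log(Ck^\kappa\rho^k)|$. There is a constant $d_0$ such that $\hat d=d$ asymptotically almost surely whenever $d_0\le d=o(\log n/\log\log\log n)$. For $p=\infty$, this holds whenever $d_0\le d=o(\log n)$.*

### 1.4. Future work

By Markov's inequality, Theorem 2 always gives $\mathrm{CC}(G)\le n^{-\varphi+o(1)}$ asymptotically almost surely. We prove the matching lower bound only under the stated condition on $\varphi$, and we leave the remaining cases open. One may also ask whether the transition at $7/3$ occurs for all norms. The recent preprint of OpenAI (2026) on the logarithmic Brunn–Minkowski inequality in all dimensions, which we do not use, is a natural starting point for this question.

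## 2. Preliminaries

Limits refer to $n\to\infty$ with $d=d(n)$, and implicit constants may depend on $p,\beta,\lambda$. An event holds asymptotically almost surely (a.a.s.) if its probability tends to one. Inequalities between vectors and the expression $e^t$ are read coordinatewise. We write $\mathbf 1=(1,1,1)$ and $x_+=\max\{x,0\}$. The variables $W,W_1,W_2,W_3$ are independent weights. We put
$$\mu=\lambda\,\mathbb E W=\lambda(\alpha+1)/\alpha,\qquad g(w)=\Pr[\mathrm{Poisson}(\mu w)\ge2].$$

### 2.1. Probabilistic and geometric tools

Besides Harris's correlation inequality and Le Cam's Poisson approximation, we use the following results.

**(T1)** (Böröczky et al., 2012.) Let $K,K'\subset\mathbb R^2$ be origin-symmetric convex bodies with support functions $h_K,h_{K'}$, and let $\tau\in[0,1]$. The set $\{x: x\cdot u\le h_K(u)^{1-\tau}h_{K'}(u)^\tau\text{ for all }u\}$ has area at least $|K|^{1-\tau}|K'|^\tau$.

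**(T2)** (Prékopa, 1973.) If $\Phi(y,\tau)$ is jointly convex, then $\tau\mapsto\log\int e^{-\Phi(y,\tau)}\,dy$ is concave.

**(T3)** (Beckner, 1975; Brascamp and Lieb, 1976.) Let $\eta_1,\eta_2,\eta_3\in(0,1)$ sum to $2$. Among non-negative functions on $\mathbb R$, the ratio $\iint f_1(u)f_2(v)f_3(u+v)\,du\,dv\big/\prod_i\|f_i\|_{1/\eta_i}$ is maximised by centred Gaussians.

**(T4)** (von Bahr and Esseen, 1965.) Martingale differences $D_i$ satisfy $\mathbb E|\sum_iD_i|^r\le2\sum_i\mathbb E|D_i|^r$ for $1\le r\le2$.

**(T5)** (Large and moderate deviations; Dembo and Zeitouni, 1998, Theorems 2.2.30 and 3.7.1.) Let $Y,Y_1,Y_2,\dots$ be i.i.d. bounded vectors in $\mathbb R^k$, and put
$$I_Y(m)=\sup_{\theta\ge0}\big(-\theta\cdot m-\log\mathbb E e^{-\theta\cdot Y}\big).$$
By convex duality, this is the infimum of Cramér's rate function over $\{y\le m\}$. If $I_Y$ is finite near $m$ and $m_d\to m$, then $\Pr[\sum_{j\le d}Y_j\le dm_d]=e^{-dI_Y(m)+o(d)}$. If $k=1$, $\operatorname{Var}Y=s^2>0$ and $1\ll a\ll d$, then $\Pr[\sum_{j\le d}(Y_j-\mathbb EY)\le-s\sqrt{2ad}]=e^{-(1+o(1))a}$.

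### 2.2. Basic properties of the GIRG model

The lemmas of this subsection hold in every dimension. For independent uniform points $X,X'$ of $\mathbb T^d$, let
$$\Delta(q_1,q_2,q_3)=\Pr[X\in B(q_1),\ X'\in B(q_2),\ X+X'\in B(q_3)].$$
As balls are symmetric, this is the probability of a triangle whose edges have marginal probabilities $q_1,q_2,q_3$. Put
$$q(w)=\min\{1,\lambda w/n\},\qquad\pi(w)=\mathbb E\,q(wW),\qquad\omega(w)=\frac{\Pr[\mathrm{Bin}(n-1,\pi(w))\ge2]}{(n\pi(w))^2}.$$
Like Friedrich et al. (2023a), we first pass from clustering to triangles. We keep track of the weight of the central vertex, which gives an exact identity.

**Lemma 5.** $\mathbb E[\mathrm{CC}(G)]=\mathbb E\big[n^2\,\omega(W_3)\,\Delta\big(q(W_2W_3),q(W_1W_3),q(W_1W_2)\big)\big]$.

*Proof.* Condition on the position and the weight $W_3$ of a vertex $v$. The other vertices are adjacent to $v$ independently, each with probability $\pi(W_3)$. Given the set of neighbours, their weights and positions are i.i.d., with the law of one vertex conditioned on being adjacent to $v$. Hence each pair of neighbours is adjacent with probability $\mathbb E[\Delta(\cdots)\mid W_3]/\pi(W_3)^2$. Multiply by the probability that $\deg(v)\ge2$ and average over $W_3$. ∎

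**Lemma 6.** *For $1<r<\min\{2,\beta-1\}$, we have $\mathbb E|\mathrm{CC}(G)-\mathbb E\,\mathrm{CC}(G)|^r=O(n^{1-r})$ uniformly in $d$.*

*Proof.* Resampling the weight and position of a vertex $u$ affects only the local coefficients of $u$ and of its old and new neighbours. So it changes $n\,\mathrm{CC}(G)$ by at most $1+\deg(u)+\deg'(u)$, where $\deg'(u)$ is the new degree. Given $w_u$, the degree is binomial with mean at most $\mu w_u$. Hence $\mathbb E\deg(u)^r\le\mathbb E(\mu W+\mu^2W^2)^{r/2}=O(1)$. By Jensen's inequality, the differences of the vertex-exposure martingale of $n\,\mathrm{CC}(G)$ have bounded $r$-th moments. Now apply (T4). ∎

**Lemma 7.** *For $i\ne j$, we have $q_1q_2q_3\le\Delta(q_1,q_2,q_3)\le q_iq_j$.*

*Proof.* The upper bound holds because $X,X',X+X'$ are uniform and pairwise independent.

Call a non-negative function on $\mathbb T^d$ *decreasing* if it depends only on the circular distances $|x_1|,\dots,|x_d|$ and is non-increasing in each. On the circle, the overlap of two arcs does not grow as their centres move apart. Decomposing into level sets, we see that for $d=1$ the convolution of two decreasing functions is decreasing. Applying this to one coordinate at a time gives the same for all $d$. Harris's inequality now yields $\Delta=\int(1_{B(q_1)}*1_{B(q_2)})\,1_{B(q_3)}\ge q_1q_2q_3$. ∎

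## 3. Sharp asymptotics for the clustering coefficient of GIRGs

In this section, $d\to\infty$ and $d=o(\log n)$. We first reduce Theorem 1 to a statement about a single triangle. We then prove that statement for the $L_\infty$-norm, and use this case to treat all other $L_p$-norms.

### 3.1. Reduction to a single triangle

For $t\in\mathbb R^3$, put
$$T(t)=(n/\lambda)^2\,\Delta\big(\lambda e^{dt_1}/n,\ \lambda e^{dt_2}/n,\ \lambda e^{dt_3}/n\big).$$
On any compact set, this is defined for large $n$. Let $\eta=(1-\gamma,1-\gamma,2\gamma)$. Let $\sigma=1/2$ if $p<\infty$, and $\sigma=0$ if $p=\infty$.

**Proposition 8.** *There are a concave function $F:\mathbb R^3\to\mathbb R$, an open set $\mathcal U=\mathcal U+\mathbb R\mathbf 1$ on which $F$ is smooth, and a continuous function $b:\mathcal U\to(0,\infty)$, all depending only on $p$, such that $F(t+c\mathbf 1)=F(t)+2c$, $b(t+c\mathbf 1)=b(t)$, and the following hold.*

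*(a) $T(t)\le e^{dF(t)+o(d)}$ uniformly on compact subsets of $\mathbb R^3$.*

*(b) $T(t)=(1+o(1))\,e^{O(d\varepsilon)}\,b(t)\,d^{-\sigma}e^{dF(t)}$ uniformly on compact subsets of $\mathcal U$.*

*(c) There is a point $t^*=(-z,-z,0)\in\mathcal U$ with $\nabla F(t^*)=\eta$ and $F(t^*)-\eta\cdot t^*=\log\rho$, at which $H=-(\partial_i\partial_jF(t^*))_{i,j\le2}$ is positive definite. Here $z=0$ if $\gamma=1/3$, and $z>0$ if $\gamma<1/3$.*

*Proof of Theorem 1, assuming Proposition 8.* We discard very large weights, locate the dominant ones, and apply Laplace's method.

**(1) Truncation.** Fix $K>z+1$ with $e^{-\alpha K}<\rho$. Since $e^{Kd}=n^{o(1)}$, uniformly for $1\le w\le e^{Kd}$ we have
$$n\pi(w)=\lambda w\,\mathbb E\min\{W,n/(\lambda w)\}=(1+o(1))\mu w .$$
Also $n\pi(w)^2\to0$ and $g(w)\ge g(1)>0$, so Le Cam's inequality gives $\omega(w)=(1+o(1))g(w)/(\mu w)^2$.

By Lemma 7, the integrand in Lemma 5 is at most $q(W_1W_3)q(W_2W_3)/\pi(W_3)^2$, which has mean one given $W_3$. So the event $W_3>e^{Kd}$ contributes at most $e^{-(\alpha+1)Kd}$. The event $W_3\le e^{Kd}<W_1$ contributes at most $(1+o(1))\mathbb E[W;W>e^{Kd}]/\mathbb EW=O(e^{-\alpha Kd})$, and likewise for $W_2$.

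On the remaining event, write $W_i=e^{a_i}$, where $a_i$ has density $(\alpha+1)e^{-(\alpha+1)a_i}$. With $x=a/d$ and $t(x)=(x_1+x_2+x_3)\mathbf 1-x$, we obtain
$$\mathbb E[\mathrm{CC}(G)]=(1+o(1))\,\alpha^2(\alpha+1)\int_{[0,Kd]^3}g(e^{a_3})\,e^{-2a_3-(\alpha+1)(a_1+a_2+a_3)}\,T(t(x))\,da+O(e^{-\alpha Kd}).\tag{2}$$

**(2) Localisation.** Let $R(t)=\log\rho+\eta\cdot t-F(t)$. This function is convex and invariant under shifts along $\mathbf 1$. By (c), it is non-negative and vanishes exactly on $t^*+\mathbb R\mathbf 1$. A direct computation gives
$$e^{-2a_3-(\alpha+1)(a_1+a_2+a_3)}\,e^{dF(t(x))}=\rho^d e^{-d\mathcal E(x)},$$
where
$$\mathcal E(x)=(\alpha-\gamma)(x_1+x_2)+(1+\alpha+2\gamma)x_3+R(-x).\tag{3}$$
All three terms are non-negative on $[0,K]^3$, and the only zero of $\mathcal E$ there is $x^*=(z,z,0)$. Indeed, if $\alpha>\gamma$, then $z=0$ and the linear terms force $x=0$. If $\alpha=\gamma$, then $x_3=0$ and $R(-x)=0$ force $x=-t^*$.

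Let $Q=\{x\ge0:\|x-x^*\|_\infty\le r\}$. Choose $r\in(0,1)$ and $c>0$ so small that $-Q\subset\mathcal U$ and $R(t^*-(y,0))\ge c|y|^2$ for all $y\in\mathbb R^2$ with $\|y\|_\infty\le2r$. Outside $Q$, the function $\mathcal E$ is bounded away from zero. By (a), this region contributes at most $\rho^de^{-\Omega(d)}$ to (2). By (b), the part of the integral with $x\in Q$ equals
$$(1+o(1))\,e^{O(d\varepsilon)}d^{-\sigma}\rho^d\,\mathcal I,\qquad \mathcal I=\int_{dQ}g(e^{a_3})\,b(-a/d)\,e^{-d\mathcal E(a/d)}\,da.\tag{4}$$

**(3) Laplace's method.** Put $G_0=\int_0^\infty g(e^a)e^{-(1+\alpha+2\gamma)a}\,da=\mathbb E[g(W)W^{-2\gamma}]/(\alpha+1)$.

If $\alpha>1/3$, then $t^*=0$, and $0\le dR(-a/d)\to0$ for each fixed $a$. Dominated convergence gives $\mathcal I\to b(t^*)G_0D$ with $D=(\alpha-1/3)^{-2}$.

If $\alpha\le1/3$, substitute $a_i=a_3+dz+\sqrt d\,y_i$ for $i=1,2$. The Jacobian is $d$, and
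$$dR(-a/d)=dR\big(t^*-(y,0)/\sqrt d\big).$$
This is at least $c|y|^2$ on $dQ$ and converges to $y^{\mathsf T}Hy/2$. The domain of $y$ tends to $\mathbb R^2$ if $z>0$, and to $[0,\infty)^2$ if $z=0$. Dominated convergence gives $\mathcal I/d\to b(t^*)G_0D$, where
$$D=\frac{2\pi}{\sqrt{\det H}}\quad\text{if }\alpha<\tfrac13,\qquad D=\int_{[0,\infty)^2}e^{-y^{\mathsf T}Hy/2}\,dy\quad\text{if }\alpha=\tfrac13 .$$

Since $\varepsilon\to0$, all other contributions are negligible compared with (4). Therefore $\mathbb E[\mathrm{CC}(G)]=(1+o(1))\,e^{O(d\varepsilon)}\,Cd^\kappa\rho^d$, with
$$C=\alpha^2\,b(t^*)\,D\;\mathbb E\big[g(W)W^{-2\gamma}\big].\tag{5}$$
This expectation is $n^{-o(1)}$. Lemma 6 and Markov's inequality thus show that $\mathrm{CC}(G)/\mathbb E[\mathrm{CC}(G)]\to1$ in probability. Finally, if $d=o(\log n/\log\log\log n)$, then $n^{1/(2d)}\ge(\log\log n)^2$ for large $n$, and so $d\varepsilon\to0$. ∎

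Note that $\log\rho=F(0)+R(0)$, where $R(0)>0$ exactly if $z>0$. This proves that the base is strictly larger for $\beta<7/3$ than for $\beta\ge7/3$.

### 3.2. $L_\infty$-norm

For $x\in(0,\infty)^3$, let $A(x)$ be the area of the polygon
$$\{(u,v):|u|\le x_1/2,\ |v|\le x_2/2,\ |u+v|\le x_3/2\}.$$
If $x_1,x_2,x_3$ satisfy the triangle inequalities, this is a rectangle with two corners removed, and
$$A(x)=x_1x_2-\tfrac14(x_1+x_2-x_3)^2.\tag{6}$$
Let $F_\infty(t)=\log A(e^t)$.

*Proof of Proposition 8 for $p=\infty$.* The balls are cubes of side $(\lambda/n)^{1/d}e^{t_i}=o(1)$. Hence nothing wraps around the torus, and $T(t)=A(e^t)^d$. So (a) and (b) hold with $F=F_\infty$, $b=1$, and $\mathcal U$ the set of all $t$ for which $e^t$ satisfies the strict triangle inequalities.

The support function of the polygon for $e^t$ is at most $e^{t_1}/2$, $e^{t_2}/2$, $e^{t_3}/2$ at $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$, respectively. Hence the set that (T1) builds from the polygons for $e^t$ and $e^{t'}$ lies inside the polygon for $e^{(1-\tau)t+\tau t'}$. This shows that $F_\infty$ is concave.

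For (c), let $x=(1-\gamma)/(2-4\gamma)$ and $z=-\log x$. We have $x\in(1/2,1]$, with $x=1$ exactly if $\gamma=1/3$. By (6), $A(x,x,1)=x-1/4=1/(4-8\gamma)$, and
$$\partial_1F(t^*)=\partial_2F(t^*)=\frac{2x}{4x-1}=1-\gamma .$$
The three partial derivatives sum to $2$, so $\nabla F(t^*)=\eta$. Next, $e^{F(t^*)-\eta\cdot t^*}=(x-1/4)x^{2\gamma-2}=\rho_\infty$. Differentiating once more shows that $H$ has eigenvectors $(1,1)$ and $(1,-1)$, with the positive eigenvalues
$$\frac{2x}{(4x-1)^2}\qquad\text{and}\qquad\frac{2x(2x-1)}{4x-1}.\qquad∎$$

Taking $x=1$, we record for later use that $\nabla^2F_\infty(0)$ is negative semidefinite with kernel $\mathbb R\mathbf 1$.

### 3.3. General $L_p$-norms

Let $p<\infty$. As in Friedrich et al. (2023a), densities proportional to $e^{-\theta|u|^p}$ serve to make the coordinates independent. Here we tilt all three sides of the triangle at once.

#### 3.3.1. Probability-theoretic methods

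Put $c_p=2\Gamma(1+1/p)$ and $N(u)=|c_pu|^p$, so that $\int e^{-\theta N(u)}du=\theta^{-1/p}$. We treat balls ($k=1$) and triangles ($k=3$) together:

- for $k=1$, let $\Omega=\mathbb R$ and $\mathbf N=N$;
- for $k=3$, let $\Omega=\mathbb R^2$ and $\mathbf N(u,v)=(N(u),N(v),N(u+v))$.

For $\theta\in(0,\infty)^k$, let $Z(\theta)=\int_\Omega e^{-\theta\cdot\mathbf N}$. Under the density $e^{-\theta\cdot\mathbf N}/Z(\theta)$, the vector $\mathbf N$ has mean $m(\theta)=-\nabla\log Z(\theta)$ and covariance $\Sigma(\theta)=\nabla^2\log Z(\theta)$. Scaling gives $m(c\theta)=m(\theta)/c$ and $\Sigma(c\theta)=\Sigma(\theta)/c^2$.

For $\zeta\ne0$, the function $\zeta\cdot\mathbf N$ is continuous and non-constant. For $k=3$, this is seen by evaluating it at $(0,0)$, $(1,0)$, $(0,1)$ and $(1,-1)$. Since the density is positive, $\Sigma(\theta)$ is positive definite and $|\mathbb Ee^{i\zeta\cdot\mathbf N}|<1$.

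Let $L=(n/\lambda)^{1/d}$, which tends to infinity. Define $\Omega_L,\mathbf N_L,Z_L,m_L$ in the same way, with $\mathbb R$ replaced by the circle of length $L$ and $|\cdot|$ by the circular distance. For $m\in(0,\infty)^k$, let $V_k(m)$ be the Lebesgue measure of
$$\Big\{(\mathbf u_1,\dots,\mathbf u_d)\in\Omega_L^d:\ \sum_j\mathbf N_L(\mathbf u_j)\le dm\Big\}.$$
The next lemma is an estimate of the type introduced by Bahadur and Ranga Rao (1960); see Kaufmann (2021) for related estimates on $L_p$-balls. We use the classical Fourier proof of the non-lattice local limit theorem (Breiman, 1968, Chapter 10), and give the details because our distribution changes with $d$.

**Lemma 9.** *Uniformly for $\theta$ in compact subsets of $(0,\infty)^k$, we have $Z_L(\theta)=Z(\theta)+O(\varepsilon)$ and*
$$V_k(m(\theta))=(1+o(1))\,e^{O(d\varepsilon)}\,\frac{\big(Z(\theta)e^{\theta\cdot m(\theta)}\big)^d}{(2\pi d)^{k/2}\,\theta_1\cdots\theta_k\sqrt{\det\Sigma(\theta)}} .$$

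*Proof.* Identify the circle with $[-L/2,L/2)$. Then $\mathbf N_L=\mathbf N$ on $\{\|\mathbf u\|_\infty\le L/4\}$. Both $\theta\cdot\mathbf N$ and $\theta\cdot\mathbf N_L$ are within constant factors of $\|\mathbf u\|_p^p$. So the remaining region contributes $e^{-\Omega(L)}=O(\varepsilon)$ to $Z$, to $Z_L$ and to every fixed moment. Hence $Z_L=Z+O(\varepsilon)$ and $m_L=m+O(\varepsilon)$.

To prove uniformity, it suffices to consider a convergent sequence $\theta_d\to\theta$. Draw $\mathbf u_1,\dots,\mathbf u_d$ independently with density proportional to $e^{-\theta_d\cdot\mathbf N_L}$, and let $S=\sum_j\mathbf N_L(\mathbf u_j)-dm_L(\theta_d)$. With $f_\theta(x)=e^{\theta\cdot x}1_{\{x\le0\}}$, we have
$$V_k(m_L(\theta_d))=\big(Z_L(\theta_d)e^{\theta_d\cdot m_L(\theta_d)}\big)^d\;\mathbb E f_{\theta_d}(S).\tag{7}$$

Let $\chi_d$ be the characteristic function of one centred summand. The law of $\mathbf N_L(\mathbf u_1)$ converges in total variation to that of $\mathbf N$ under the tilt $\theta$. Its covariance converges to $\Sigma(\theta)$, and its third moments are bounded. Hence $\chi_d(\zeta/\sqrt d)^d\to e^{-\zeta^{\mathsf T}\Sigma(\theta)\zeta/2}$. Moreover, on each compact set we have $|\chi_d(\zeta)|\le e^{-c|\zeta|^2}$ for some $c>0$ and all large $d$. Near zero, this follows from Taylor's theorem, and elsewhere from $|\mathbb Ee^{i\zeta\cdot\mathbf N}|<1$.

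Let $\nu_d$ be the law of $S$ multiplied by $(2\pi d)^{k/2}\sqrt{\det\Sigma(\theta)}$. By Fourier inversion and dominated convergence, $\int f\,d\nu_d\to\int f\,dx$ for every continuous integrable $f$ whose Fourier transform has compact support. We apply this to $f(x)=\psi(x)e^{i\zeta\cdot x}$, where
$$\psi(x)=\prod_{i\le k}\left(\frac{\sin^2x_i}{x_i^2}+\frac{\cos^2x_i}{(x_i-\pi/2)^2}\right)\ge c\prod_{i\le k}\frac1{1+x_i^2}.$$
By Lévy's continuity theorem, $\psi\,d\nu_d\to\psi\,dx$ weakly. The function $f_\theta/\psi$ is bounded and almost everywhere continuous, and $f_{\theta_d}/\psi\to f_\theta/\psi$ uniformly. Therefore $\int f_{\theta_d}\,d\nu_d\to\int f_\theta\,dx=1/(\theta_1\cdots\theta_k)$.

Together with (7), this proves the formula with $V_k(m_L(\theta))$ on the left. For a large constant $c'$, we have $m_L((1+c'\varepsilon)\theta)\le m(\theta)\le m_L((1-c'\varepsilon)\theta)$. Replacing $\theta$ by $(1\pm c'\varepsilon)\theta$ changes the right-hand side by a factor $e^{O(d\varepsilon)}$. The lemma follows since $V_k$ is monotone. ∎

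#### 3.3.2. Concavity and the optimal weights

From now on, $Z$, $m$ and $\Sigma$ refer to $k=3$. Let $\mathcal L(s)=\log Z(e^s)$, and note that $\mathcal L(s+c\mathbf 1)=\mathcal L(s)-2c/p$. We show that $\mathcal L$ is concave by writing $Z$ as a mixture and applying (T2) in logarithmic coordinates. This device was used with Gaussian mixtures by Eskenazis et al. (2018) and by Nayar and Tkocz (2020), whose results give the concavity of $\mathcal L$ for $p=1,2$. We mix over the polygons of Section 3.2 instead, and we need a strict inequality.

**Lemma 10.** *For all $s\in\mathbb R^3$ and $v\notin\mathbb R\mathbf 1$, we have $v^{\mathsf T}\nabla^2\mathcal L(s)\,v<0$.*

*Proof.* Let $E_1,E_2,E_3$ be independent standard exponential variables. Since $e^{-\theta_iN(u)}=\Pr[c_p|u|\le(E_i/\theta_i)^{1/p}]$, we have
$$Z(\theta)=(2/c_p)^2\;\mathbb E\,A\big((E_1/\theta_1)^{1/p},(E_2/\theta_2)^{1/p},(E_3/\theta_3)^{1/p}\big).$$
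Take $\theta=e^{s+\tau v}$ and substitute $y_i=\log(E_i/\theta_i)$. This gives $Z(\theta)=(2/c_p)^2\int_{\mathbb R^3}e^{-\Phi(y,\tau)}dy$, where
$$\Phi(y,\tau)=-F_\infty(y/p)+\sum_i\big(e^{y_i+s_i+\tau v_i}-y_i-s_i-\tau v_i\big).$$
The function $\Phi$ is jointly convex, and it is smooth for $y$ near zero. At a point $(0,\tau)$, its second derivative in the direction $(y',\tau')$ is
$$-p^{-2}\,y'^{\mathsf T}\nabla^2F_\infty(0)\,y'+\sum_ie^{s_i+\tau v_i}(y_i'+\tau'v_i)^2 .$$
This vanishes only if $y'\in\mathbb R\mathbf 1$ and $y'=-\tau'v$, which forces $(y',\tau')=0$. So the Hessian of $\Phi$ is uniformly positive definite on $U\times[-1,1]$ for some open ball $U$ around zero.

Let $\chi\ge0$ be a non-zero smooth function with compact support in $U$ and sufficiently small $C^2$-norm. Then $\Phi(y,\tau)-\tau^2\chi(y)$ is locally convex on $\mathbb R^3\times(-1,1)$, and hence convex. By (T2), the function $\tau\mapsto\log\int e^{-\Phi(y,\tau)+\tau^2\chi(y)}dy$ is concave. Taking its second derivative at $\tau=0$, we obtain
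$$v^{\mathsf T}\nabla^2\mathcal L(s)\,v+2\,\frac{\int\chi(y)e^{-\Phi(y,0)}dy}{\int e^{-\Phi(y,0)}dy}\le0 .$$
The second term is positive, which proves the lemma. ∎

*Proof of Proposition 8 for $p<\infty$.* Let $M(t)=e^{pt-1}/p$, applied coordinatewise, and define
$$F(t)=\inf_{\theta>0}\big(\theta\cdot M(t)+\log Z(\theta)\big)=\inf_{s\in\mathbb R^3}\Big(\frac1p\sum_ie^{s_i-1}+\mathcal L(s-pt)\Big).$$
By Lemma 10, the second form is an infimum of concave functions of $t$, so $F$ is concave. It also shows that $F(t+c\mathbf 1)=F(t)+2c$.

Let $\mathcal U$ be the set of all $t$ such that $M(t)=m(\theta)$ for some $\theta$. As $\Sigma$ is positive definite, $m$ is a diffeomorphism onto an open set. So $\mathcal U$ is open and non-empty, $\theta$ depends smoothly on $t\in\mathcal U$, and $\mathcal U=\mathcal U+\mathbb R\mathbf 1$ by scaling. For $t\in\mathcal U$, the first infimum is attained at this $\theta$, so $F$ is smooth on $\mathcal U$. Since $F$ is non-decreasing in each coordinate, it is finite everywhere. Put
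$$b(t)=\Big(p\sqrt{2\pi}\;\theta_1\theta_2\theta_3\sqrt{\det\Sigma(\theta)}\Big)^{-1},\tag{8}$$
which is invariant under shifts along $\mathbf 1$ by scaling.

**Parts (a) and (b).** Stretch the torus by the factor $L$. A ball of measure $\lambda e^{dt_i}/n$ then has volume $e^{dt_i}$. Moreover, $T(t)$ is the volume of the set of pairs $(X,X')$ for which $X$, $X'$ and $X+X'$ lie in their respective balls. For $k=1$, the tilt $\theta$ gives mean $1/(p\theta)$ and variance $1/(p\theta^2)$, so Lemma 9 reads
$$V_1(M(t_i))=(1+o(1))\,e^{O(d\varepsilon)}\,e^{dt_i}\sqrt{p/(2\pi d)} .$$
Put $h_d=\log(2\pi d/p)/(2d)$. By monotonicity, the ball of volume $e^{dt_i}$ is $\{\sum_jN(u_j)\le dM(t_i')\}$ for some $t_i'$ with $|t_i'-t_i-h_d|\le e_d$, where $e_d=o(1/d)+O(\varepsilon)$ uniformly on compact sets. Hence
$$V_3\big(M(t+(h_d-e_d)\mathbf 1)\big)\le T(t)\le V_3\big(M(t+(h_d+e_d)\mathbf 1)\big).\tag{9}$$
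Since $e^{2dh_d}=2\pi d/p$, Lemma 9 with $k=3$ now gives (b).

For (a), we use the Chernoff bound $V_3(m')\le(Z_L(\theta)e^{\theta\cdot m'})^d$, valid for all $m'$ and $\theta$. With (9), it shows that $\limsup d^{-1}\log T(t_d)\le\theta\cdot M(t)+\log Z(\theta)$ whenever $t_d\to t$. Take the infimum over $\theta$. As $F$ is continuous, (a) follows.

**Part (c).** The function $\Psi(s)=\mathcal L(s)+\eta\cdot s/p$ is invariant under shifts along $\mathbf 1$. Dropping one factor of the integrand gives $Z(\theta)\le(\theta_i\theta_j)^{-1/p}$ for $i\ne j$. The numbers $1-\eta_i$ are at least $\gamma$ and sum to one, so
$$p\Psi(s)\le\min_is_i-\sum_i(1-\eta_i)s_i\le-\gamma\big(\max_is_i-\min_is_i\big).$$
Thus $\Psi$ has a maximiser $s^*$, and by Lemma 10 it is unique up to shifts along $\mathbf 1$. The function $Z$ is symmetric in its three arguments, because permuting $u,v,-u-v$ preserves area. Hence $s_1^*=s_2^*$, and all three coordinates agree if $\gamma=1/3$.

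At $\theta=e^{s^*}$, stationarity says that $\theta_im_i(\theta)=\eta_i/p$. So $m(\theta)=M(t^*)$ for
$$t_i^*=(1+\log\eta_i-s_i^*)/p .$$
We shift $s^*$ so that $t^*_3=0$. Then $t^*=(-z,-z,0)\in\mathcal U$, and $\partial_iF(t^*)=p\theta_im_i(\theta)=\eta_i$.

If $\gamma=1/3$, then $z=0$, and in particular $\nabla F(0)=\frac23\mathbf 1$. If $\gamma<1/3$, concavity gives $-2z(\frac13-\gamma)=(\eta-\frac23\mathbf 1)\cdot t^*\le0$. Since $\eta\ne\frac23\mathbf 1$, we have $t^*\ne0$, and so $z>0$.

The definition of $F$ gives $F(t)\le2/p+\mathcal L(s^*-p(t-t^*))$, with equality at $t^*$. Hence $\nabla^2F(t^*)\preceq p^2\nabla^2\mathcal L(s^*)$, and $H$ is positive definite by Lemma 10. Finally,
$$e^{F(t^*)-\eta\cdot t^*}=e^{\Psi(s^*)}\prod_i\eta_i^{-\eta_i/p}=\max_{\theta>0}\,Z(\theta)\prod_i(\theta_i/\eta_i)^{\eta_i/p}.\tag{10}$$
In the maximum, we may take $\theta_1=\theta_2=1$. Since $Z(1,1,\theta_3)=\mathbb Ee^{-\theta_3|\xi+\xi'|^p}$, the right-hand side equals $\rho_p$. ∎

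It remains to justify the values stated in Section 1.1. For $p=2$, we have $\mathbb Ee^{-\theta|\xi+\xi'|^2}=(1+2\theta)^{-1/2}$. The maximum in (1) is then at $\theta=\gamma/(1-2\gamma)$, which gives $\rho_2=\sqrt{\rho_\infty}$. For $p=1$, we have $\mathbb Ee^{-\theta|\xi+\xi'|}=(2+\theta)/(2(1+\theta)^2)$, which gives $27/32$ when $\gamma=1/3$.

Since $\|e^{-\theta_iN}\|_{1/\eta_i}=(\eta_i/\theta_i)^{\eta_i/p}$, formula (10) and (T3) show that $\rho_p\le\rho_2$. As a function of $\gamma$, the quantity $\log\rho_\infty$ vanishes at zero and has derivative $2\log\frac{1-\gamma}{2-4\gamma}<0$ on $(0,1/3)$. So $\rho_p<1$ in all cases.

As a check, (8) gives $b(0)=3\sqrt3/\sqrt{2\pi}$ for $p=2$, in agreement with the formula of Dall and Christensen (2002).

## 4. Logarithmic and higher dimensions

Now let $d/\log n\to\delta\in(0,\infty]$. We first find the exponent of $\Delta$, and then optimise over the exponents of the three weights. The second step follows the variational approach to clustering of Stegehuis et al. (2019).

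We define a function $j$ on $(0,\infty)^3$, starting with $p<\infty$. Let $U,U'$ be independent and uniform on $\mathbb T$, and put
$$Y=\big(|U|^p,\ |U'|^p,\ |U+U'|^p\big),$$
using circular distances. The coordinates of $Y$ are identically distributed and pairwise independent. So $Y$ has mean $\bar m\mathbf 1$ and covariance $s^2\,\mathrm{Id}$ for some $\bar m,s>0$. The function $I_{|U|^p}$ from (T5) is a continuous decreasing bijection from $(0,\bar m]$ to $[0,\infty)$. Denote its inverse by $\ell\mapsto m_\ell$, and set
$$j(\ell)=I_Y(m_{\ell_1},m_{\ell_2},m_{\ell_3}).$$
Note that $I_Y(m)\le-\log\Pr[Y\le m]<\infty$ for all $m>0$.

For $p=\infty$, set
$$j(\ell)=-\log A^\circ(e^{-\ell}),\qquad A^\circ(x)=A(x)+\tfrac14(x_1+x_2+x_3-2)_+^2 .$$

In both cases, let $J(\ell)=\delta\,j(\ell/\delta)$ if $\delta<\infty$ and all $\ell_i>0$. If $\delta=\infty$ or some $\ell_i=0$, let $J(\ell)=\ell_1+\ell_2+\ell_3$. The exponent in Theorem 2 is
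$$\varphi=\min_{x\in[0,1]^3}f(x),\tag{11}$$
where
$$f(x)=2x_3-2+(\beta-1)(x_1+x_2+x_3)+J\big((1-x_2-x_3)_+,\ (1-x_1-x_3)_+,\ (1-x_1-x_2)_+\big).$$

**Lemma 11.** *If $\ell\in[0,\infty)^3$ and $q_i=n^{-\ell_i+o(1)}\le1$, then $\Delta(q_1,q_2,q_3)=n^{-J(\ell)+o(1)}$. Moreover, $J(1,1,1)>2$.*

*Proof.* If some $\ell_i=0$, the first claim follows from Lemma 7. So assume that all $\ell_i>0$.

Let $p=\infty$ and $x_i=q_i^{1/d}$. In each coordinate, the admissible pairs $(u,v)$ form the polygon of Section 3.2, together with two corner triangles on which $|u+v|\ge1-x_3/2$. These triangles have legs of length $(x_1+x_2+x_3-2)_+/2$. Hence $\Delta=A^\circ(x)^d$, which settles the case $\delta<\infty$. If $\delta=\infty$, then $x_i=1-O(\log n/d)$, and (6) gives $A^\circ(x)=x_1x_2x_3+\prod_i(1-x_i)$. Thus $\Delta=q_1q_2q_3\exp(O(\log^3n/d^2))=q_1q_2q_3\,n^{o(1)}$. For equal weights, this correction appears in Friedrich et al. (2023b).

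Let $p<\infty$, and write $B(q_i)=\{u:\sum_j|u_j|^p\le d\,m^{(i)}\}$. If $\delta<\infty$, then (T5) with $k=1$ shows that $m^{(i)}\to m_{\ell_i/\delta}$. The claim follows from (T5) with $k=3$.

If $\delta=\infty$, the moderate deviation part of (T5) shows that
$$r_i:=\bar m-m^{(i)}=(1+o(1))\,s\sqrt{2\ell_i\log n/d}\longrightarrow0 .$$
We have $\log\mathbb Ee^{-\theta\cdot(Y-\bar m\mathbf 1)}=s^2|\theta|^2/2+O(|\theta|^3)$. The Chernoff bound with $\theta_i=r_i/s^2$ therefore gives
$$\Delta\le\exp\Big(-(1+o(1))\frac{d\,|r|^2}{2s^2}\Big)=n^{-\ell_1-\ell_2-\ell_3+o(1)} .$$
Lemma 7 provides the matching lower bound.

The inequality $J(1,1,1)>2$ is clear for $\delta=\infty$. Otherwise, we need $j(l,l,l)>2l$ for $l>0$. For $p=\infty$, this holds because $A^\circ(x,x,x)=\frac34x^2+\frac14(3x-2)_+^2<x^2$ for $x\in(0,1)$. For $p<\infty$, let $\theta_0>0$ attain the supremum defining $I_{|U|^p}(m_l)=l$. By pairwise independence, the function whose supremum defines $j(l,l,l)$ equals $2l$ at both $(\theta_0,\theta_0,0)$ and $(\theta_0,0,\theta_0)$. It is strictly concave, as $Y$ is not supported on a plane. So its value at the midpoint exceeds $2l$. ∎

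Since the lemma allows arbitrary $o(1)$ terms, it also shows that $J$ is continuous and that the estimate is uniform for $\ell\in[0,1]^3$.

*Proof of Theorem 2.* We have $\min\{n,\lambda w\}\le n\pi(w)\le\min\{n,\mu w\}$. Hence $\omega(w)=\Theta(\min\{w,n\}^{-2})$ uniformly for $w\ge1$. In Lemma 5, write $W_i=n^{x_i}$ and $\bar x_i=\min\{x_i,1\}$. The variable $x_i$ has density $(\beta-1)n^{-(\beta-1)x_i}\log n$, and $q(W_iW_j)=\Theta(n^{-(1-\bar x_i-\bar x_j)_+})$. Lemma 11 and the continuity of $f$ give
$$\mathbb E[\mathrm{CC}(G)]=n^{o(1)}\int_{[0,\infty)^3}n^{-f(\bar x)-(\beta-1)\sum_i(x_i-\bar x_i)}\,dx=n^{-\varphi+o(1)} .$$

By Lemma 7, we have $\ell_1+\ell_2\le J(\ell)\le\ell_1+\ell_2+\ell_3$. The lower bound gives
$$f(x)\ge\alpha(x_1+x_2)+(\beta-1)x_3,$$
which is positive for $x\ne0$. Also $f(0)=J(1,1,1)-2>0$, and so $\varphi>0$. The upper bound gives $f(0)\le1$ and $f(\frac12,\frac12,0)\le\alpha$. If $\delta=\infty$, then $f(x)\ge\alpha(x_1+x_2)+(1-x_1-x_2)_+\ge\min\{\alpha,1\}$, so $\varphi=\min\{\alpha,1\}$.

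Finally, suppose that $\varphi<\min\{\frac12,\frac{\beta-2}{\beta-1}\}$. Then we can choose $r$ in Lemma 6 with $1-1/r>\varphi$, and Markov's inequality gives the concentration. ∎

*Proof of Corollary 3.* Suppose that the bounds fail. Then there is a sequence of pairs $(n,d)$, both tending to infinity, along which $-\log\mathbb E[\mathrm{CC}(G)]/\min\{d,\log n\}$ tends to $0$ or to $\infty$. Pass to a subsequence with $d/\log n\to\delta\in[0,\infty]$. If $\delta=0$, the ratio tends to $\log(1/\rho)$ by Theorem 1. Otherwise, it tends to $\varphi/\min\{\delta,1\}$ by Theorem 2. Both limits are positive and finite, which is a contradiction. The last statement follows from Markov's inequality. ∎

## 5. Recovering the dimensionality

*Proof of Corollary 4.* Put $y_k=\log(Ck^\kappa\rho^k)$ and $c=\frac14\log(1/\rho)$. Since $y_k-y_{k+1}\to4c$, every large $d$ satisfies $|y_k-y_d|\ge3c$ for all $k\ne d$. So it suffices to show that $|\log\mathrm{CC}(G)-y_d|\le c$ a.a.s. Passing to subsequences, we may assume that $d\to\infty$ or that $d$ is constant.

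The first case is Theorem 1. For the second, we claim that every sufficiently large fixed $d$ satisfies
$$\limsup_{n\to\infty}\big|\log\mathbb E[\mathrm{CC}(G)]-y_d\big|\le c/2 .$$
Otherwise, we could choose pairs $(n,d)$ violating this bound, with $d\to\infty$ arbitrarily slowly, contrary to Theorem 1. Lemma 6 then transfers the estimate from $\mathbb E[\mathrm{CC}(G)]$ to $\mathrm{CC}(G)$. ∎

## References

- P. Almagro, M. Boguñá, M. Á. Serrano. Detecting the ultra low dimensionality of real networks. *Nature Communications*, 2022.
- S. Baguley, A. Göbel, M. Pappik, L. Schiller. Testing thresholds and spectral properties of high-dimensional random toroidal graphs via Edgeworth-style expansions. arXiv:2502.18346, 2025.
- R. R. Bahadur, R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.
- B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
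- K. Bangachev, G. Bresler. Detection of $L_\infty$ geometry in random geometric graphs: suboptimality of triangles and cluster expansion. *COLT*, 2024.
- W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.*, 1975.
- K. J. Böröczky, E. Lutwak, D. Yang, G. Zhang. The log-Brunn–Minkowski inequality. *Adv. Math.*, 2012.
- H. J. Brascamp, E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.*, 1976.
- L. Breiman. *Probability*. Addison-Wesley, 1968.
- K. Bringmann, R. Keusch, J. Lengler. Geometric inhomogeneous random graphs. *Theoret. Comput. Sci.*, 2019.
- J. Dall, M. Christensen. Random geometric graphs. *Phys. Rev. E*, 2002.
- A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
- A. Eskenazis, P. Nayar, T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. *Ann. Probab.*, 2018.
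- N. Fountoulakis, P. van der Hoorn, T. Müller, M. Schepers. Clustering in a hyperbolic model of complex networks. *Electron. J. Probab.*, 2021.
- T. Friedrich, A. Göbel, M. Katzmann, L. Schiller. Real-world networks are low-dimensional: theoretical and practical assessment. arXiv:2302.06357, 2023a.
- T. Friedrich, A. Göbel, M. Katzmann, L. Schiller. Cliques in high-dimensional geometric inhomogeneous random graphs. arXiv:2302.04113, 2023b.
- T. Kaufmann. Sharp asymptotics for $q$-norms of random vectors in high-dimensional $\ell_p^n$-balls. arXiv:2102.13513, 2021.
- R. Keusch. *Geometric Inhomogeneous Random Graphs and Graph Coloring Games*. PhD thesis, ETH Zürich, 2018.
- R. Michielan, N. Litvak, C. Stegehuis. Detecting hyperbolic geometry in networks: why triangles are not enough. arXiv:2206.01553, 2022.
- R. Michielan, C. Stegehuis. Cliques in geometric inhomogeneous random graphs. *J. Complex Networks*, 2022.
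- P. Nayar, T. Tkocz. On a convexity property of sections of the cross-polytope. *Proc. Amer. Math. Soc.*, 2020. arXiv:1810.02038.
- OpenAI. The logarithmic Brunn–Minkowski conjecture. Preprint, github.com/openai/math, 2026.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- C. Stegehuis, R. van der Hofstad, J. S. H. van Leeuwaarden. Scale-free network clustering in hyperbolic and other random graphs. *J. Phys. A*, 2019. arXiv:1812.03002.
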